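# Dynamic Pricing with Money-Back Guarantees: A Short Solution of the Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who offers money-back guarantees (MBGs) can resell returned products, but only after they come back. Liu and Chen (2022) characterize the optimal prices and MBG policy in the fluid model of this problem, assuming stationary demand, valuations with an increasing failure rate, and a fixed return time. Their argument solves a nested sequence of relaxations by the Lagrangian method. We give a short, self-contained proof of their characterization under the same assumptions. One inequality removes the MBG decision. When stock is scarce, an exchange of sales between two time intervals shows that the optimal inventory is convex and nonincreasing, and Jensen's inequality then identifies the prices. The proof needs neither first-order conditions nor an induction over relaxations.

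*Key words:* revenue management; dynamic pricing; money-back guarantee; fluid model; exchange argument

## 1. Introduction

Retailers of seasonal goods commonly refund purchases that turn out not to fit. Part of the stock therefore comes back and can be sold again. Because returns take time, a plan that balances sales and stock at the end of the season may still run short in the middle. Even a deterministic model must keep track of inventory at every instant.

Liu and Chen (2022) solve such a model, with stationary arrivals, an increasing failure rate, and a fixed return time $\tau$. Their main result, Proposition 6, distinguishes three levels of initial stock. With ample stock, the retailer offers no MBG. With intermediate stock, he offers MBGs for an initial period and holds the perceived price constant. With scarce stock, he offers MBGs until $\tau$ before the end, and his prices solve one of finitely many small concave programs, selected by a simple test.

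Their route has several stages. They reduce to threshold MBG policies, solve a relaxation with one inventory constraint, and add constraints step by step. They must then show that the added constraints bind and that some relaxation is exact. In this study, we prove the same characterization from three observations.

First, the MBG decision can be removed. Every unit sold beyond the initial stock requires a return, and every return costs the retailer the customer's hassle cost. This bounds revenue by a concave function of the purchase rates alone. Maximizing over constant rates settles the cases of ample and intermediate stock.

Second, in the remaining concave problem the optimal net sales rate is nonnegative and never rises. Otherwise, moving a few sales from one time interval to another would be profitable. Inventory that has run out therefore stays at zero.

Third, averaging the optimal purchase rate over suitable intervals produces an admissible point of each program that the test examines. Each of these programs is thus worth at least as much as the original problem, and the first feasible solution is optimal.

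The characterization is due to Liu and Chen; our contribution is the proof, which uses none of their lemmas. Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 solves it. Section 5 covers instant returns for completeness, and Section 6 concludes. The proofs are in the appendix.

## 2. Literature Review

The profitability of MBGs is studied by Davis et al. (1995) and, with resale of returned items, by Akçay et al. (2013). Hu et al. (2019) consider dynamic pricing with random return times. Lei and Jasin (2020) price reusable resources with deterministic service times, where capacity also comes back after a fixed delay.

The closest work is Liu and Chen (2022). We take from them the model, the perceived price, the candidate programs with their breakpoints, and the stopping test. They also identify the hassle cost as the marginal value of inventory at which an MBG breaks even, which is the economic reason behind our Lemma 1. We know of no other proof of their result. Our comparison is with the argument presented in the body of their article; we have not seen the online supplement that contains its details.

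Our tools are classical. Working with demand rates and applying Jensen's inequality follows Gallego and van Ryzin (1994). Exchange arguments are standard in separable concave resource allocation; see Veinott (1971), Groenevelt (1991), and the survey by Akhil and Sundaresan (2016). The nested constraints in that literature bound cumulative sales, whereas ours bound cumulative sales less delayed returns. This calls for an additional exchange, made one return time before the constraint in question.

## 3. The Fluid Model

A retailer sells an initial stock $c>0$ during $[0,T]$ to customers who arrive at rate $\lambda>0$. The product fits with probability $\beta\in(0,1)$, and we write $q=1-\beta$. Under an MBG, a misfit is returned after time $\tau\in(0,T]$, at a hassle cost $h\ge0$ to the customer, and can be resold.

### 3.1. Consumer Valuations

Valuations have distribution $F$, density $f$, and an increasing failure rate (IFR) $f/\bar F$, where $\bar F=1-F$. A posted price $p$ is perceived as $\tilde p=p+qh/\beta$ with an MBG and as $\tilde p=p/\beta$ without one. The purchase rate is $u=\lambda\bar F(\tilde p)$. Net of refunds, revenue accrues at rate $r(u)-qhu$ with an MBG and $r(u)$ without one, where

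$$r(u)=\beta u\,\bar F^{-1}(u/\lambda),\qquad r(0)=0.$$

The slope of $r$ at $u=\lambda \bar F(\tilde p)$ is $\beta[\tilde p-\bar F(\tilde p)/f(\tilde p)]$, which is strictly increasing in $\tilde p$. Moreover, $r(0+)=0$ because IFR tails decay at least exponentially. Thus $r$ is continuous and strictly concave on $[0,\lambda]$. Our arguments require no smoothness of $r$.

Let $\tilde p^*(\Delta)$ maximize $\bar F(\tilde p)(\beta\tilde p-\Delta)$, and put $g(u)=r(u)-hu$. The maximizers of $r$ and $g$ are $u_0=\lambda\bar F(\tilde p^*(0))>0$ and $u_h=\lambda\bar F(\tilde p^*(h))$, respectively. The two stock thresholds are

$$\bar c=u_hT,\qquad \underline c=u_h(\beta T+q\tau).$$

### 3.2. The Retailer's Problem

A policy consists of a measurable MBG decision $m_t\in\{0,1\}$ and a measurable *schedule* of purchase rates $x_t\in[0,\lambda]$. We identify schedules that agree almost everywhere. Write $X(s)=\int_0^s x_t\,dt$, and set $x$ and $X$ to zero at negative times. The retailer solves

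$$\text{(DPR)}\qquad \max_{m,x}\int_0^T[r(x_t)-qhm_tx_t]\,dt\quad\text{subject to}\quad X(s)-q\int_0^{(s-\tau)^+}m_tx_t\,dt\le c\quad\forall s\in[0,T].$$

A *threshold policy* $(\eta,x)$ offers MBGs exactly on $[0,T-\eta)$. For a schedule $x$, define

$$G(x)=\int_0^Tg(x_t)\,dt,\qquad I_x(s)=c-X(s)+qX(s-\tau),\qquad y_t=x_t-qx_{t-\tau}.$$

Under the policy $(\tau,x)$, the inventory is $I_x$, the net sales rate is $y=-I_x'$, and the revenue is

$$\int_0^Tr(x_t)\,dt-qhX(T-\tau)=G(x)+hc-hI_x(T).\tag{1}$$

We call $x$ *feasible* if $I_x\ge0$ on $[0,T]$.

### 3.3. Candidate Schedules

Let $K$ be the integer with $K\tau<T\le(K+1)\tau$.¹ Define grids $\Gamma_k$ and times $s_k$ by

$$\Gamma_k=\{0\}\cup\{T-i\tau:0\le i\le k+1\},\qquad s_k=T-k\tau\qquad(0\le k<K),$$

$$\Gamma_K=\{i\tau,\ T-i\tau:0\le i\le K\},\qquad s_K=\tau.$$

Every $\Gamma_k$ is contained in $\Gamma_K$. A *cell* is an interval between consecutive grid points, and a *step schedule* on $\Gamma_k$ is constant on each cell. Put $S_k=\Gamma_k\cap[s_k,T]$. Subtracting $\tau$ maps points of $S_k$ to points of $\Gamma_k$, and it maps cells in $[s_k,T]$ to cells.

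The candidate programs are

$$(\mathrm P_k)\qquad\text{maximize }G(x)\text{ over step schedules }x\text{ on }\Gamma_k\text{ with }I_x=0\text{ on }[s_k,T].$$

If $(\mathrm P_k)$ has an admissible point, then by compactness and strict concavity it has a unique solution $x^k$. By (1), maximizing $G$ here is the same as maximizing revenue.

Let $a$ and $b$ denote the rates on the first two cells. For $k<K$, the constraint says that $\beta a[T-(k+1)\tau]+b\tau=c$ and that the later rates are $qb,\dots,q^kb$. This is Problem (13) of Liu and Chen. For $k=K$, it says that $a(T-K\tau)+b[(K+1)\tau-T]=c$ and that $x_t=qx_{t-\tau}$ for $t>\tau$. This is their Problem (14).

The schedule $x^K$ is feasible, since its inventory falls to zero at $\tau$ and stays there. For $k<K$, the net sales rate of $x^k$ equals $b-qa$ on the interval $(\max\{\tau,s_k-\tau\},s_k)$ and is nonnegative elsewhere. As the inventory is zero at $s_k$, the schedule $x^k$ is feasible if and only if $qa\le b$. This is the stopping test of their Algorithm 1, whose output is therefore

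$$\kappa=\min\{k\le K: x^k\text{ is feasible}\}.$$

## 4. Solution of the Fluid Model

### 4.1. Removing the MBG Decision

**Lemma 1.** *Suppose a policy $(m,x)$ meets the constraint of DPR on a set $S$ containing $T$. Then $I_x\ge0$ on $S$, and the revenue of the policy is at most*

$$\int_0^Tr(x_t)\,dt-h\,(X(T)-c)^+\ \le\ G(x)+hc.\tag{2}$$

Lemma 1 leads to a concave problem in which $m$ no longer appears:

$$\text{(CP)}\qquad\text{maximize }G(x)\text{ over feasible schedules }x.$$

By (1) and (2), a solution of CP that ends with zero inventory solves DPR when paired with $\eta=\tau$.

Let $A_kx$ be the step schedule obtained by replacing $x$ with its mean on each cell of $\Gamma_k$.

**Lemma 2.** (i) *We have $G(A_kx)\ge G(x)$, with equality only if $A_kx=x$. On $[s_k,T]$, the inventory $I_{A_kx}$ is the piecewise linear interpolant of the values of $I_x$ on $S_k$.*

(ii) *CP has a unique solution $x^*$, which is a step schedule on $\Gamma_K$.*

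(iii) *Write $I^*=I_{x^*}$. If a step schedule $z$ on $\Gamma_K$ satisfies $G(z)\ge G(x^*)$, and $I_z\ge0$ wherever $I^*=0$, then $z=x^*$.*

Part (iii) lets us compare $x^*$ with a competitor by checking only the constraints that bind at $x^*$.

### 4.2. Properties of the Optimal Inventory

**Lemma 3.** *The net sales rate of $x^*$ is nonincreasing and nonnegative, so $I^*$ is convex and nonincreasing. Moreover, $x^*$ is nonincreasing while $I^*>0$.*

To see why, consider a time $s$ at which stock is on hand. The retailer can afford to advance a few sales across $s$, so the purchase rate does not rise at $s$. He can also afford to postpone a few sales across $s-\tau$, which delays their returns across $s$, so the return rate does not fall at $s$. Hence net sales do not rise.

### 4.3. Optimal Solution to DPR

We can now state the characterization, which is Proposition 6 of Liu and Chen (2022).

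**Proposition 1.** *Under the assumptions of Section 3, the following threshold policy is optimal for DPR among all measurable policies.*

(i) *If $c\ge\bar c$, then $\eta^*=T$ and $x_t\equiv\min\{u_0,c/T\}$. The perceived price is $\max\{\tilde p^*(0),\bar F^{-1}(c/(\lambda T))\}$, where the second term is omitted if $c>\lambda T$.*

(ii) *If $\underline c\le c<\bar c$, then $\eta^*=\dfrac{c-\beta\bar c}{\bar c-\beta\bar c}\,T$ and $x_t\equiv u_h$. The perceived price is $\tilde p^*(h)$.*

(iii) *If $c<\underline c$, then $x^0,\dots,x^\kappa$ are well defined, $\eta^*=\tau$, and $x=x^\kappa$. The perceived price is $\bar F^{-1}(x^\kappa_t/\lambda)$.*

*The optimal schedule is unique. If $h>0$, then $\eta^*$ is the only optimal threshold in $[\tau,T]$.*

The optimality of threshold policies is thus a conclusion of the proof, and no preliminary reduction is needed.

Liu and Chen also describe $\kappa$ as the index of the first exact relaxation. Once they have set $\eta=\tau$, their $k$th relaxation checks inventory at the points of $S_k$. Accordingly, let rDPR-$k$ be DPR with its constraint imposed only on $S_k$. The next result shows that this description yields the same policy. It also recovers their Lemma 5, for these sets $S_k$, and their Proposition 7.

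**Proposition 2.** *Let $c<\underline c$.*

(i) *Some rDPR-$k$ has an optimal solution that is feasible for DPR. If $\kappa'$ is the least such $k$, then $x^{\kappa'}=x^\kappa$.*

(ii) *Under the optimal policy, the net sales rate is nonincreasing in time, and the perceived price at $t+\tau$ is at least that at $t$.*

## 5. Instant Returns

Liu and Chen also obtain a threshold policy in a stochastic model with instant returns. It follows from the usual induction on marginal values, which we include for completeness and do not claim as new.

There are $T$ periods, each with one arrival with probability $\lambda\le1$. The value function satisfies $V(T+1,n)=V(t,0)=0$ and

$$V(t,n)=V(t+1,n)+\lambda R(\Delta V(t+1,n)),\qquad R(\Delta)=\sup_{\tilde p}\bar F(\tilde p)\big[\beta\tilde p-\min\{\Delta,\beta\Delta+qh\}\big],$$

where $\Delta V(t,n)=V(t,n)-V(t,n-1)$. The second term in the minimum corresponds to offering an MBG.

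**Proposition 3.** *Let $t_n=\min\{t:\Delta V(t+1,n)\le h\}$. With $n$ units in stock, it is optimal to offer an MBG for $t<t_n$ and not to offer one for $t\ge t_n$. Moreover, $t_n$ is nonincreasing in $n$.*

## 6. Conclusions

The solution of the fluid model rests on one structural fact: when stock is scarce, optimal inventory that has run out stays at zero. This fact has a direct exchange proof once the MBG decision is removed, and averaging does the rest. The argument depends on stationary demand and a fixed return time. It does not address the asymptotic optimality of the fluid policy in the stochastic system, which Liu and Chen examine numerically.

## Note

¹ If $T/\tau$ is an integer, one may instead take $K=T/\tau$. The last two programs then both reduce to the single schedule admitted by our $(\mathrm P_K)$, so the resulting policy is the same.

## Appendix A: Proofs

**Proof of Lemma 1.** Since $m\le1$, the actual inventory is at most $I_x$. Revenue equals $\int_0^Tr(x_t)\,dt-hM$, where $M=q\int_0^Tm_tx_t\,dt\ge0$ is the total quantity returned. The constraint at $T$ gives $M\ge X(T)-c$, and (2) follows. ∎

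**Proof of Lemma 2.** (i) The first claim is Jensen's inequality on each cell. Averaging preserves $X$ on $\Gamma_k$, and hence preserves $I_x$ on $S_k$. On a cell in $[s_k,T]$, the averaged schedule is constant both at $t$ and at $t-\tau$, so its inventory is linear.

(ii) By (i), $A_K$ preserves feasibility on $[\tau,T]$. It then preserves feasibility on $[0,\tau]$ too, where every inventory is nonincreasing. Thus any feasible schedule that is not a step schedule on $\Gamma_K$ can be strictly improved to one that is. The feasible step schedules form a nonempty compact convex set in finite dimensions, on which $G$ is continuous and strictly concave.

(iii) The inventory of a step schedule on $\Gamma_K$ is linear on each cell, so feasibility need only be checked at the finitely many grid points. Hence $(1-\varepsilon)x^*+\varepsilon z$ is feasible for small $\varepsilon>0$. If $z\ne x^*$, strict concavity makes this schedule better than $x^*$, a contradiction. ∎

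**Proof of Lemma 3.** Let $C_1,\dots,C_N$ be the cells of $\Gamma_K$ in time order, and let $d\in\{1,2\}$ of them lie in $[0,\tau]$. Then $C_j=C_{j-d}+\tau$ for $j>d$. For the schedule $x^*$, write $x_j,y_j$ for the rates on $C_j$, and $X_j,I_j$ for cumulative purchases and inventory at its right endpoint. With $x_j=X_j=0$ for $j\le0$ and $I_0=c$,

$$y_j=x_j-qx_{j-d},\qquad I_j=c-X_j+qX_{j-d}=I_{j-1}-y_j|C_j|.$$

By strict concavity, moving a small quantity of sales from one cell to a cell with a lower purchase rate increases $G$. No such move can be feasible.

Let $1\le j<N$, and suppose first that $I_j>0$. Moving sales from $C_{j+1}$ to $C_j$ raises $X_j$ and changes no other $X_i$. For $j>d$, moving sales from $C_{j-d}$ to $C_{j-d+1}$ lowers $X_{j-d}$ and changes no other $X_i$. In either move, $I_j$ is the only inventory level that falls, so a small move keeps every level nonnegative. Therefore

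$$x_j\ge x_{j+1}\qquad\text{and}\qquad x_{j-d}\le x_{j-d+1},$$

the second inequality being trivial for $j\le d$. The first proves the last claim of the lemma, and together they give $y_j\ge y_{j+1}$. If instead $I_j=0$, then $y_j\ge0\ge y_{j+1}$, because $I_{j-1}$ and $I_{j+1}$ are nonnegative. Thus $y_1\ge\dots\ge y_N$.

Finally, suppose $y_N<0$. Then $I_N>0$ and $x_{N-d}>x_N$. Moving sales from $C_{N-d}$ to $C_N$ lowers $X_{N-d},\dots,X_{N-1}$ equally, and $I_N$ is the only inventory level that falls. A small move is feasible and profitable, a contradiction. ∎

**Proof of Proposition 1.** (i) By (2) and Jensen's inequality, revenue is at most $T\varphi(X(T)/T)$, where $\varphi(u)=r(u)-h(u-c/T)^+$. For $u\ge c/T\ge u_h$, the function $\varphi(u)=g(u)+hc/T$ is decreasing. For $u\le c/T$, we have $\varphi=r$. So $\varphi$ is maximized at $\min\{u_0,c/T\}$. Selling at this rate without MBGs is feasible and attains the bound.

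(ii) By (2), revenue is at most $Tg(u_h)+hc$. Under the stated policy, the total quantity returned is $qu_h(T-\eta^*)=\bar c-c$. All of it arrives by $T$, because $c\ge\underline c$ means $\eta^*\ge\tau$. The return rate is always below the purchase rate, so inventory decreases to its final value $c-\bar c+(\bar c-c)=0$. The policy is therefore feasible, and it earns $Tr(u_h)-h(\bar c-c)=Tg(u_h)+hc$.

(iii) *Step 1: The stock runs out.* If $I^*$ never vanished, Lemma 2(iii) with $z\equiv u_h$ would give $x^*\equiv u_h$. But that schedule ends with inventory $c-\underline c<0$. By Lemma 3, the zero set of $I^*$ is therefore an interval $[\sigma,T]$. Since $I^*$ is nonnegative and linear on cells, $\sigma\in\Gamma_K$. As $I^*(T)=0$, (1) and Lemma 1 show that $(\tau,x^*)$ solves DPR. It remains to prove $x^*=x^\kappa$.

*Step 2: Either $\sigma\le\tau$, or $\sigma=s_\ell$ for some $\ell<K$.* Suppose $\sigma>\tau$. Then $K\ge1$ and $\sigma\ge s_{K-1}$, the first point of $\Gamma_K$ after $\tau$. By Lemma 2(i), the schedule $z=A_{K-1}x^*$ has $G(z)\ge G(x^*)$ and $I_z\ge0$ on $[\sigma,T]$. Lemma 2(iii) gives $z=x^*$. So $I^*$ is linear between consecutive points of $S_{K-1}$, and its first zero is one of these points. In the case $\sigma\le\tau$, we set $\ell=K$.

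*Step 3: The first feasible candidate is $x^*$.* For $k\le\ell$, we have $I^*=0$ on $[s_k,T]$. By Lemma 2(i), $A_kx^*$ is admissible in $(\mathrm P_k)$. Hence $x^k$ exists and

$$G(x^k)\ge G(A_kx^*)\ge G(x^*)\qquad(k\le\ell).\tag{3}$$

The inventory of $x^\ell$ is nonnegative on $[\sigma,T]$: it is zero there if $\ell<K$, and $x^K$ is feasible. So $x^\ell=x^*$ by Lemma 2(iii). In particular $x^\ell$ is feasible, and $\kappa\le\ell$. Now $x^\kappa$ is feasible and satisfies (3), so $x^\kappa=x^*$.

*Uniqueness.* An optimal policy must attain the bounds above. This determines its schedule, by strict concavity in (i) and (ii) and by Lemma 2(ii) in (iii). If $h>0$, an optimal threshold must also satisfy $qX(T-\eta)=(X(T)-c)^+$. This determines $\eta$ in (i) and (ii), where the rate is a positive constant. In (iii), Lemma 3 and $c>0$ show that $x^*$ is positive on the first cell $[0,T-K\tau]$ and that $x^*_t\ge qx^*_{t-\tau}$. If $\tau<T$, it follows that $x^*$ is positive just before $T-\tau$, which excludes $\eta>\tau$. ∎

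**Proof of Proposition 2.** We use $\sigma$ and $\ell$ from the preceding proof.

(i) Let $(m,x)$ be feasible for rDPR-$\ell$, and put $z=A_\ell x$. By Lemmas 1 and 2(i), its revenue is at most $G(z)+hc$, and $I_z\ge0$ on $[s_\ell,T]$. If $\ell=K$, then $I_z\ge0$ on $[0,\tau]$ as well. In both cases $I_z\ge0$ on $[\sigma,T]$, so Lemma 2(iii) rules out $G(z)>G(x^*)$. Thus $(\tau,x^*)$ solves rDPR-$\ell$, and $\kappa'\le\ell$.

The optimal value of rDPR-$\kappa'$ is $G(x^*)+hc$. The policy $(\tau,x^{\kappa'})$ is feasible for that problem and earns $G(x^{\kappa'})+hc$. Hence equality holds throughout (3) for $k=\kappa'$, which gives $x^{\kappa'}=A_{\kappa'}x^*=x^*$.

(ii) The first claim is part of Lemma 3. For $\tau<t<\sigma$, the same lemma gives $x^*_t\le x^*_{t-\tau}$. For $t>\max\{\sigma,\tau\}$, we have $x^*_t=qx^*_{t-\tau}$. The perceived price is decreasing in the purchase rate. ∎

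**Proof of Proposition 3.** The function $R$ is nonnegative, nonincreasing, and 1-Lipschitz. Set $\Delta V(t,0)=\infty$ and $R(\infty)=0$. Then

$$\Delta V(t,n)=\Psi\big(\Delta V(t+1,n),\Delta V(t+1,n-1)\big),\qquad\Psi(u,v)=u+\lambda R(u)-\lambda R(v).$$

The map $\Psi$ is nondecreasing in both arguments, and $\Psi(u,u)=u$. So if $\Delta V(t+1,\cdot)$ is nonincreasing, then

$$\Delta V(t+1,n)\le\Delta V(t,n)\le\Delta V(t+1,n-1).$$

These inequalities make $\Delta V(t,\cdot)$ nonincreasing as well. By backward induction from $T+1$, $\Delta V$ is nonincreasing in both $t$ and $n$. The result follows because $\beta\Delta+qh<\Delta$ if and only if $\Delta>h$. ∎
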